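# A Two-Thirds Threshold for Constraint-Driven Cluster Flocking with Switching Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the flocking model of Beaver and Malikopoulos, in which each of $N$ planar agents minimizes its own energy, avoids collisions, and pays for straying more than a distance $D$ from the center of its $k$ neighbors. The existing consensus guarantee requires a fixed, connected topology and zero slack. We remove both requirements for open-loop equilibria without speed or control limits, in which each agent treats its neighborhood center as a given function of time. For point agents with a common finite slack weight and the $k$-nearest-neighbor rule, every infinite-horizon equilibrium reaches velocity consensus if and only if $3(k+1)\ge 2N$. Under this inequality, or on any fixed strongly connected graph, the relative velocities of point agents are $O(D/t)$, and this rate cannot be improved in general. Consensus also survives recurrent contacts between agents of positive radius, provided that the inequality is strict or the graph is fixed and strongly connected, $D$ is large relative to the radius, and the flock is uncongested on one time interval.

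## I. Introduction

Teams of mobile robots must often travel together on a small energy budget. Most flocking controllers descend from the rules of Reynolds [2], one of which tells each agent to match the velocity of its neighbors. Constraint-driven control [3] instead asks each agent to spend as little energy as its constraints allow.

Beaver and Malikopoulos [1] applied this idea to cluster flocking. Their agents, called boids, avoid collisions and stay near the center of their $k$ nearest neighbors, a rule supported by observations of starlings [4]. No term in the cost rewards alignment. Their main result [1, Theorem 2] asserts velocity consensus when the topology is fixed and connected, the slack is zero, speed and control limits are removed, and the flocking radius is large enough that the boids are not permanently on safety-constrained arcs. It gives no rate. Switching neighborhoods and nonzero slack are left as open problems.

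This paper addresses both problems for the equilibria of Definition 2, again without speed or control limits. Our contributions are the following.

1. We prove consensus at the rate $D/t$ for point boids, with or without slack, on fixed strongly connected graphs and under arbitrary switching when $3(k+1)\ge2N$. The same holds for boids of positive radius that do not touch, under a polynomial growth condition (Theorem 1).
2. We prove consensus with arbitrarily many contacts, on fixed strongly connected graphs or when $3(k+1)>2N$, if the flocking radius is large and the flock is uncongested once (Theorem 2).
3. We show that the threshold is exact for the nearest-neighbor rule with a finite slack weight (Theorem 3). We also show that the rate is attained, so consensus need not occur in finite time (Property 2).

Section II reviews related work. Section III states the problem and the solution concept. Section IV contains the results and their proofs, and Section V lists the questions that remain open.

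## II. Flocking with Switching Neighborhoods

When alignment is part of the control law, switching is well understood. Tanner, Jadbabaie, and Pappas [5] proved consensus for switching networks that remain connected. Haskovec [6] and Martin [7] gave sufficient conditions for nearest-neighbor interactions. Cucker and Dong [8] obtained unconditional flocking when each agent follows about half of the group or more, and Rossi and Frasca [9] proved consensus of nearest-neighbor opinion dynamics for $N<2k$. In all of these models, the agents explicitly average the quantity on which they are to agree.

Optimization-based flocking is surveyed in [10]. Ibuki et al. [11] impose synchronization as a constraint, and the mean field game of Santambrogio and Shim [13] places velocity differences in the cost. A successor to [1] uses switching Voronoi neighborhoods [12]; it proves recursive feasibility and demonstrates swarming in simulation. We know of no earlier consensus theorem for the model of [1] with switching or slack.

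It was suggested in [1] that the approach of [5] might extend to that model. We will see that connectivity is not enough. For instance, with $N=11$ and $k=6$ there is a periodic equilibrium that never aligns, although its graph is strongly connected at all times.

Two of our tools are standard: weighting agents by a left Perron vector, from consensus theory, and Caccioppoli's cutoff argument, from elliptic regularity. Logarithmic spirals are known optimal motions in Fuller-type problems [16], and the identity behind Property 2 also appears in [17, Sec. 11.3]. The main new steps are the contraction inequality of Lemma 1 and the two-sided avoidance argument in Lemma 3 and Theorem 2.

## III. Problem Formulation

Let $\mathcal A=\{1,\dots,N\}$ and $1\le k\le N-1$. Boid $i\in\mathcal A$ is a disk of radius $R\ge0$ in the plane, with dynamics $\dot p_i=v_i$, $\dot v_i=u_i$ and a locally square-integrable control $u_i$. The horizon is $[0,T]$ with $1\le T\le\infty$, read as $[0,\infty)$ when $T=\infty$. We write $|\cdot|$ for the Euclidean norm and $a_+=\max(a,0)$.

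**Definition 1 (Neighborhood).** The neighborhood $\mathcal N_i(t)$ is a $k$-element subset of $\mathcal A\setminus\{i\}$ that depends measurably on $t$. Its center is $c_i(t)=\frac1k\sum_{j\in\mathcal N_i(t)}p_j(t)$, and $s_i=p_i-c_i$. Under the *nearest-neighbor rule*, $\mathcal N_i(t)$ consists of $k$ boids closest to $p_i(t)$.

The task constraint of [1] is $|s_i|^2-D^2\le\eta_i^2$, where $D>0$ and $\eta_i^2$ is a penalized slack. The least slack that boid $i$ needs at position $y$ is

$$\Phi_i(t,y)=\Phi(y-c_i(t)),\qquad \Phi(a)=(|a|^2-D^2)_+ .$$

If several neighborhoods are tied, a boid may choose one of them or take $\Phi_i$ to be a measurably weighted average of their penalties. In either case $\Phi_i$ is convex in $y$. Eliminating the slack from [1, Problem 1], with a common weight $\alpha$, gives the following.

**Problem 1.** Given the other trajectories and the function $\Phi_i$, boid $i$ minimizes, with $\tau=T$,

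$$J_i^\tau(y)=\int_0^\tau\big(|\ddot y|^2+\alpha\,\Phi_i(t,y)\big)\,dt .$$

A trajectory $y$ is *admissible* if it has the prescribed initial position and velocity and satisfies $|y-p_j|\ge2R$ for all $j\ne i$ and all $t$. We allow $0<\alpha\le\infty$. The value $\alpha=\infty$ denotes the hard task constraint: admissibility then also requires $\Phi_i(t,y(t))=0$ almost everywhere, and $\alpha\cdot0=0$.

**Assumption 1.** There are no disturbances, obstacles, or delays, and no limits on speed or control.

The same idealizations are made in [1, Theorem 2]. Assumption 1 is in force throughout.

**Assumption 2.** One of the following holds.

- **(F)** The neighborhoods are constant and form a strongly connected directed graph.
- **(S)** The neighborhoods are arbitrary and $3(k+1)\ge2N$.

Case (F) with $\alpha=\infty$ is the setting of [1]. Case (S) needs no dwell time, so it allows chattering and Zeno switching.

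### A. The Solution Concept

The $N$ problems are coupled. We consider plans that are mutually consistent, that is, open-loop equilibria.

**Definition 2 (Optimal flock).** The trajectories $p_1,\dots,p_N$ form an *optimal flock* if each $p_i$ is admissible and, for every $y$ admissible for boid $i$,

$$J_i^T(p_i)\le J_i^T(y)\quad\text{if }T<\infty,\qquad \limsup_{\tau\to\infty}\big(J_i^\tau(p_i)-J_i^\tau(y)\big)\le0\quad\text{if }T=\infty .$$

When $T=\infty$, the flock reaches *velocity consensus* if $v_i-v_j\to0$ for all $i,j$.

The second criterion is overtaking optimality [14]. It does not presuppose a finite total cost. The restriction of an optimal flock to $[t_0,T]$ is again optimal.

As in the analysis of [1], a boid treats $c_i$ as a known function of time. It does not anticipate that a different plan could give it different neighbors. Corollary 1 covers boids that do.

## IV. Optimal Solution Properties

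Under Assumption 2 we assign the boids positive weights $m_i$ that sum to one. In case (S), $m_i=1/N$. In case (F), we write $c=Ap$ with $A$ stochastic and take $m$ to be the stationary distribution of $A$. For $a,b\in(\mathbb R^2)^N$, let

$$\langle a,b\rangle=\sum_i m_i\,a_i\cdot b_i,\qquad \|a\|^2=\langle a,a\rangle,\qquad \bar a=\sum_i m_ia_i .$$

The relative positions and the mean slack are

$$x_i=p_i-\bar p,\qquad S(t)=\sum_i m_i\Phi_i(t,p_i(t)).$$

The letter $C$ denotes constants that depend only on $N$, while $C_0$ may depend on the flock.

Our first result gives a *time-independent* averaging of the positions that reduces the mean slack, whatever the current neighborhoods are. Individual boids may lose from this move.

**Lemma 1.** Let Assumption 2 hold. Set $\rho=D/2$ in case (F) and $\rho=(3k+3-2N)D/(4N)$ in case (S). There is a constant irreducible stochastic matrix $P$, with positive diagonal and stationary distribution $m$, such that at every time

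$$\sum_i m_i\Phi_i\big(t,(Pp)_i+z_i\big)\le\tfrac{15}{16}\,S(t)\qquad\text{whenever all }|z_i|\le\rho. \tag{1}$$

Moreover,

$$\|x\|^2\le C(D^2+S). \tag{2}$$

*Proof.* It suffices to treat one neighborhood per boid. Averaged penalties follow by drawing the neighborhoods at random and taking expectations. Note that $\|s\|^2\le D^2+S$.

In case (F), take $P=(I+A)/2$. Then $(Pp)_i+z_i-c_i$ is the midpoint of $s_i$ and $2z_i$. Since $\Phi(2z_i)=0$, convexity gives (1) with the factor $1/2$. Also, $s=(I-A)x$, and $I-A$ is injective on vectors of mean zero. This gives (2).

In case (S), put $K=k+1$, $q=N-K$, and $d=kD/K$. The hypothesis reads $K\ge2q$. Define $P$ by $(Pp)_i=p_i-\frac{K}{4k}x_i$; this matrix is doubly stochastic with positive entries. Let $O_i$ be the set of the $q$ boids outside $\mathcal N_i\cup\{i\}$. Since $\sum_jx_j=0$,

$$\sigma_i:=\frac kK s_i=x_i+\frac1K\sum_{j\in O_i}x_j .$$

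As $q/K\le1/2$, we get $\max_i|x_i|\le2\max_i|\sigma_i|$, which proves (2).

Let $Q$ index $q$ boids with the largest $|x_j|$, and set

$$\xi_i=x_i-\frac{4k}{K}z_i,\qquad b_i=\sigma_i-\xi_i,\qquad B=\frac1K\sum_{j\in Q}|x_j|+\frac{(K-2q)d}{N}.$$

The bound on $z_i$ gives $|\xi_i-x_i|\le(K-2q)d/N$. Hence

$$|b_i|\le B,\qquad \sum_{i\in Q}|\xi_i|\ge KB-(K-2q)d. \tag{3}$$

Up to the common factor $(K/k)^2$, the old and new penalties of boid $i$ are

$$f_i=(|\sigma_i|^2-d^2)_+,\qquad \tilde f_i=\big(|\sigma_i-\tfrac14\xi_i|^2-d^2\big)_+ .$$

Put $G=(B^2-d^2)_+$ and $g_i=\min(3f_i,|\xi_i|^2)\ge0$. The identity

$$|\sigma_i-\tfrac14\xi_i|^2=\tfrac34|\sigma_i|^2+\tfrac14|b_i|^2-\tfrac3{16}|\xi_i|^2$$

yields

$$\tilde f_i\le\tfrac34\big(f_i-\tfrac14|\xi_i|^2\big)_++\tfrac14G\le\tfrac34f_i-\tfrac3{16}g_i+\tfrac14G\le\tfrac{15}{16}f_i+\tfrac14(G-g_i),$$

where the last step uses $g_i\le3f_i$. It remains to show that $\sum_ig_i\ge NG$.

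This is clear if $B\le d$, so let $B>d$. We have $|\xi_i|^2\ge6B|\xi_i|-9B^2$ and, by (3), $|\sigma_i|^2\ge2B|\sigma_i|-B^2\ge2B|\xi_i|-3B^2$. Therefore

$$g_i\ge6B|\xi_i|-9B^2-3d^2 .$$

Summing over $Q$ and using (3) and $N=K+q$,

$$\begin{aligned}\sum_ig_i-NG&\ge6B\big(KB-(K-2q)d\big)-q(9B^2+3d^2)-(K+q)(B^2-d^2)\\&=(K-2q)(5B-d)(B-d)\ge0.\qquad\blacksquare\end{aligned}$$

Averaging also saves energy. The form $\|a\|^2-\|Pa\|^2=\frac12\sum_{i,j,l}m_iP_{ij}P_{il}|a_j-a_l|^2$ vanishes only when all $a_i$ agree. Thus, with $M=I-P$, there is $\gamma>0$ depending only on $N$ such that

$$2\langle a,Ma\rangle\ge\|a\|^2-\|Pa\|^2\ge\gamma\|a-\bar a\|^2. \tag{4}$$

We will use that $Mp=Mx$ and that $Ma$ has mean zero for every $a$. We also need the Sobolev inequality on an interval $I$ of length $L$, which holds for any function with a square-integrable second derivative:

$$\sup_I\big(\|x\|^2+L^2\|\dot x\|^2\big)\le C\Big(L^{-1}\int_I\|x\|^2+L^3\int_I\|\ddot x\|^2\Big). \tag{5}$$

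### A. The Contact-Free Case

We call a flock *contact-free* if $R=0$, or if all pairwise distances exceed $2R$ at all times.

**Lemma 2.** Consider a contact-free optimal flock under Assumption 2. Let $\psi:[0,T]\to[0,1]$ be smooth with $\psi(0)=0$. Suppose that $\dot\psi(T)=0$ if $T<\infty$, and that $\psi$ has bounded support if $T=\infty$. Then

$$\int_0^T\psi^4\big(\|\ddot x\|^2+\alpha S\big)\le C\int_0^T(\dot\psi^4+\ddot\psi^2)\|x\|^2. \tag{6}$$

*Proof.* Let $\phi=\psi^4$ and

$$y=p-\varepsilon\phi Mx=(1-\varepsilon\phi)p+\varepsilon\phi Pp .$$

By convexity and (1), $\sum_im_i\Phi_i(t,y_i)\le(1-\varepsilon\phi/16)S$. For small $\varepsilon>0$, each $y_i$ is therefore an admissible unilateral deviation, also when $\alpha=\infty$. We sum the $N$ optimality inequalities with weights $m_i$, divide by $\varepsilon$, and let $\varepsilon\to0$:

$$2\int\langle\ddot p,(\phi Mx)''\rangle+\frac\alpha{16}\int\phi S\le0 .$$

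Since $Mx$ has mean zero, we may replace $\ddot p$ by $\ddot x$. Define $X,Y,Z\ge0$ by

$$X^2=\int\psi^4\|\ddot x\|^2,\qquad Y^2=\int\psi^2\dot\psi^2\|\dot x\|^2,\qquad Z^2=\int(\dot\psi^4+\ddot\psi^2)\|x\|^2 .$$

Expanding the second derivative and applying (4) and the Cauchy–Schwarz inequality gives

$$\gamma X^2+\frac\alpha{16}\int\psi^4S\le CX(Y+Z).$$

Because $\psi\dot\psi$ vanishes at both ends, integration by parts gives

$$Y^2=-\int\psi^2\dot\psi^2\langle x,\ddot x\rangle-2\int\psi\dot\psi\,(\dot\psi^2+\psi\ddot\psi)\langle x,\dot x\rangle\le XZ+CYZ .$$

Hence $Y\le C(\sqrt{XZ}+Z)$, and Young's inequality yields (6). $\blacksquare$

**Theorem 1.** Consider a contact-free optimal flock under Assumption 2. In the case where $R>0$, $T=\infty$, and $\alpha<\infty$ all hold, assume also that the diameter of the flock grows at most polynomially. Then $\Sigma=\int_0^TS$ is finite, and for every finite $t\in(0,T]$,

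$$\|x(t)\|^2+t^2\|\dot x(t)\|^2+t^3\int_t^T\big(\|\ddot x\|^2+\alpha S\big)\le C\Big(D^2+\frac\Sigma t\Big). \tag{7}$$

If $\alpha=\infty$, then $\Sigma=0$. If $T<\infty$, then, uniformly in $T$,

$$\Sigma\le C(1+1/\alpha)\big(D^2+\|x(0)\|^2+\|\dot x(0)\|^2\big). \tag{8}$$

If $T=\infty$, the flock reaches velocity consensus and $\limsup_{t\to\infty}t\,|v_i-v_j|\le CD$.

*Proof.* First, we show that $\Sigma<\infty$. Only the case $T=\infty$, $\alpha<\infty$ needs an argument. Let $F(L)=\int_0^LS$.

If $R=0$, compare each $p_i$ with an admissible trajectory that equals $(Pp)_i$ for $t\ge1$. Summing with weights $m_i$ and using (1) and (4) shows that $F$ is bounded.

If $R>0$, take $\psi$ rising to one on $[0,1]$ and falling to zero on $[L,2L]$. Here and below, each transition is a rescaled copy of a fixed smooth step. By (6) and (2),

$$\alpha F(L)\le C_0+CL^{-4}F(2L)\qquad(L\ge1).$$

Thus $F=O(L^n)$ implies $F=O(1+L^{n-4})$. Since $S$ is at most the squared diameter, $F$ has polynomial growth. Finitely many iterations show that it is bounded.

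Next, let $\psi$ rise to one on $[0,t/2]$ and stay there. If $T=\infty$, let it fall on $[L,2L]$ and send $L\to\infty$; this transition contributes at most $CL^{-4}(D^2L+\Sigma)\to0$. From (6) and (2),

$$\int_{t/2}^T\big(\|\ddot x\|^2+\alpha S\big)\le Ct^{-4}(D^2t+\Sigma).$$

Applying (5) and (2) on $[t/2,t]$ now gives (7).

Finally, let $T$ and $\alpha$ be finite. Put $r(t)=\chi(t)\big(x(0)+t\dot x(0)\big)$, where $\chi$ is a fixed smooth cutoff that equals one near $0$ and vanishes for $t\ge1$. For small $\varepsilon>0$, the components of

$$y=p-\varepsilon M(x-r)=(1-\varepsilon)p+\varepsilon(Pp+Mr) \tag{9}$$

are admissible. For $t\le1$ we use

$$\Phi(a+b)\le\tfrac{31}{30}\Phi(a)+\tfrac1{30}D^2+31|b|^2 .$$

Since $\frac{31}{30}\cdot\frac{15}{16}=\frac{31}{32}$, the first step in the proof of Lemma 2 now gives

$$2\int_0^T\langle\ddot x,M(\ddot x-\ddot r)\rangle+\frac{\alpha}{32}\Sigma\le C\alpha\int_0^1(D^2+\|r\|^2).$$

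By (4) and Young's inequality, the first term is at least $-C\int_0^1\|\ddot r\|^2$. This proves (8). $\blacksquare$

The growth condition holds, for example, when the speeds are bounded. If contacts cease after some time, Theorem 1 applies from any later time. With the hard constraint, (7) gives $|v_i(t)-v_j(t)|\le CD/t$ regardless of the initial velocities.

Next, we show that the finite-horizon flocks in Theorem 1 exist from every initial state when the boids are points and slack is allowed.

**Property 1.** Let $R=0$, $\alpha<\infty$, and $T<\infty$. In case (F), and in case (S) with the nearest-neighbor rule and averaged ties, an optimal flock exists for every initial state.

*Proof.* We use the Kakutani–Fan–Glicksberg theorem [15]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

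Restrict $u_i$ to the closed $L^2$ ball $\mathcal U_i$ of radius $H$ about $\ddot r_i$, with $r$ as in (9). Let $\lambda_{iE}(t)$ be probability weights on the $k$-subsets $E$ of $\mathcal A\setminus\{i\}$. The pairs $(u,\lambda)$ form a convex set that is compact and metrizable in the weak $L^2$ topology. To $(u,\lambda)$, with trajectories $p$, assign all pairs $(u',\lambda')$ such that:

- each $u_i'$ minimizes $J_i^T$ over $\mathcal U_i$, for the penalty determined by $(p,\lambda)$;
- $\lambda'$ minimizes $\int_0^T\sum_{i,E}\lambda'_{iE}\sum_{j\in E}|p_i-p_j|$ in case (S), and equals the fixed neighborhoods in case (F).

The values are nonempty and convex. Weak convergence of controls implies uniform convergence of positions, the penalty is linear in $\lambda$, and the energy is weakly lower semicontinuous. Hence the graph is closed and a fixed point exists. In case (S), its weights are supported on nearest-neighbor sets almost everywhere.

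The deviation (9) respects the balls, because $\ddot y-\ddot r=\big((1-\varepsilon)I+\varepsilon P\big)(u-\ddot r)$. So (8) holds at the fixed point, independently of $H$.

For large $H$ we have $0\in\mathcal U_i$, and we may compare $u_i$ with $(1-\varepsilon)u_i$. This changes $p_i$ by at most $\varepsilon T^2\|u_i\|_{L^2}$ in $L^2$. Using $\Phi(a+b)\le\Phi(a)+2|a||b|+|b|^2$ and letting $\varepsilon\to0$, we obtain

$$\|u_i\|_{L^2}\le\alpha T^2\,(TD^2+\Sigma/m_i)^{1/2}.$$

For large $H$, each $u_i$ therefore lies in the norm interior of $\mathcal U_i$. By convexity it is an unrestricted minimizer. $\blacksquare$

### B. The Recurrent Contact Case

When boids touch, the deviation in Lemma 2 may be unsafe. We instead let boid $i$ follow $(Pp)_i$ with an offset that avoids all other boids. The next lemma shows that such an offset is cheap when the boids are small.

**Lemma 3.** Let $0<\beta\le\ell$ and $0<\delta\le\beta^2/(1920N\ell)$. Let $t_0<t_1<\cdots$ tend to infinity, and put $I_n=[t_n,t_{n+1}]$. Suppose that at most $2N$ planar curves $w_j$ satisfy

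$$|I_n|^3\int_{I_n}|\ddot w_j|^2\le\ell^2\quad\text{for all }j,n.$$

Then there is a $C^1$, piecewise cubic curve $z$ on $[t_0,\infty)$ with $|z|\le\beta$, with $|z-w_j|\ge\delta$ for all $j$, and with

$$\int_{I_n}|\ddot z|^2\le48\beta^2/|I_n|^3\quad\text{for all }n.$$

*Proof.* Rescale one interval $I_n$ to $[0,1]$, and let $h(\theta)=3\theta^2-2\theta^3$. Draw $Z,Z'$ independently and uniformly from the closed disk of radius $\beta$ about the origin, and set $z=(1-h)Z+hZ'$. Call $(Z,Z')$ *good* if $|z-w_j|\ge\delta$ on $[0,1]$ for all $j$. We claim that a pair is bad with probability at most $1/4$.

Fix a rescaled curve $w=w_j$ and let $\nu=|w'(0)|$. The hypothesis gives $|w'-w'(0)|\le\ell$. If $\nu\le2\ell$, then $w$ has length at most $3\ell$. If $\nu>2\ell$, then $w$ advances in the direction $w'(0)$ at rate at least $\nu/2$, and its speed is at most $3\nu/2$. The times at which $|w|\le2\beta$ then lie in an interval of length at most $8\beta/\nu$, on which $w$ travels at most $12\beta$.

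In both cases, the times at which $|w|\le2\beta$ lie in an interval $I'$ with

$$\int_{I'}\big(|w'|+2\beta h'\big)\le14\ell .$$

The integrand is nonrandom and bounds $|z'-w'|$. Since $\delta\le\beta$, the event $|z-w|<\delta$ can occur only in $I'$. So we can fix at most $15\ell/\delta$ sample times such that, if this event occurs, then $|z-w|\le2\delta$ at a sample time.

At a fixed time, condition on whichever of $Z,Z'$ has the smaller coefficient. Then $z$ is uniform on a disk of radius at least $\beta/2$, so $|z-w|\le2\delta$ has probability at most $16\delta^2/\beta^2$. A union bound gives the probability $480N\ell\delta/\beta^2\le1/4$, as claimed.

Now let $\mathcal G_0$ be the whole disk. Let $\mathcal G_{n+1}$ consist of all $Z'$ such that $(Z,Z')$ is good on $I_n$ for some $Z\in\mathcal G_n$. These sets are compact. Every pair in $\mathcal G_n\times\mathcal G_{n+1}^c$ is bad, so

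$$\Pr(\mathcal G_n)\big(1-\Pr(\mathcal G_{n+1})\big)\le\tfrac14 .$$

By induction, $\Pr(\mathcal G_n)\ge1/2$ for all $n$. Thus there are arbitrarily long chains $Z_0,Z_1,\dots$ of good consecutive pairs, and by compactness there is an infinite one. The pieces join in a $C^1$ fashion because $h'(0)=h'(1)=0$. The energy bound follows from $\int_0^1(h'')^2=12$ and $|Z_{n+1}-Z_n|\le2\beta$. $\blacksquare$

To use this offset, a boid must be able to leave its position once.

**Assumption 3.** On some time interval of positive length, all pairwise distances exceed $4R$. If $\alpha=\infty$, each boid is also within $D-3R$ of every neighborhood center that it uses on this interval.

When $\alpha<\infty$, an initial spacing greater than $4R$ suffices. Nothing is assumed about the number or duration of later contacts.

**Theorem 2.** There is a constant $C_N$, depending only on $N$, with the following property. Let $T=\infty$, $R>0$, and $D\ge C_NR$. Suppose that (F) holds or that $3(k+1)>2N$. Then every optimal flock satisfying Assumption 3 reaches velocity consensus, and

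$$\int_0^\infty\big(\|\ddot x\|^2+\alpha S\big)<\infty,\qquad\limsup_{t\to\infty}\|x(t)\|\le CD .$$

*Proof.* First, we construct the offsets. In Lemma 1 we now have $\rho\ge D/(4N)$. Put $\beta=\rho/2$, $C_1=4/\min_im_i$, and

$$W(t)=C_1\|\ddot x(t)\|^2+e^{-t}.$$

Choose $\Lambda\ge1$ with $48C_1/\Lambda^2\le\gamma/2$, and set $\ell=\Lambda\beta$. Take $t_0$ in the interior of the interval of Assumption 3, and define $t_1,t_2,\dots$ by

$$|I_n|^3\int_{I_n}W=\ell^2 .$$

These times exist and tend to infinity because $W$ is positive and locally integrable.

For each $i$, the curves $\pm\big(p_j-(Pp)_i\big)=\pm\big(x_j-(Px)_i\big)$, $j\ne i$, have squared acceleration at most $W$. If $C_N$ is large, Lemma 3 applies to them with $\delta=3R$; in particular, $\beta\ge3R$. It gives a curve $z_i$ such that *both* trajectories

$$y_i^\pm=(Pp)_i\pm z_i$$

stay at least $3R$ from every other boid on $[t_0,\infty)$, and

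$$\int_{t_0}^{t_n}|\ddot z_i|^2\le\frac{48}{\Lambda^2}\int_{t_0}^{t_n}W\le\frac\gamma2\int_{t_0}^{t_n}\|\ddot x\|^2+48. \tag{10}$$

Next, we connect $p_i$ to $y_i^\pm$. The closed disks of radius slightly above $2R$ about the points $p_j(t_0)$, $j\ne i$, are disjoint, and they contain neither $p_i(t_0)$ nor $y_i^\pm(t_0)$. Join these two points by a segment, replace each chord through a disk by the shorter boundary arc, and smooth the result. We obtain a smooth path $\Gamma$ on $[0,1]$, constant near its ends, that stays more than $2R$ from each $p_j(t_0)$ and less than $3R$ from the segment. On $[t_0,t_0+\varepsilon]$, with $\theta=(t-t_0)/\varepsilon$, let the boid follow

$$\Gamma(\theta)+\big(1-h(\theta)\big)\big(p_i(t)-p_i(t_0)\big)+h(\theta)\big(y_i^\pm(t)-y_i^\pm(t_0)\big).$$

This curve matches the position and velocity of $p_i$ at $t_0$ and those of $y_i^\pm$ at $t_0+\varepsilon$. For small $\varepsilon$ it is safe, and it lies within $3R$ of the segment from $p_i(t)$ to $y_i^\pm(t)$.

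If $\alpha=\infty$, then (1) with $S=0$ places $y_i^\pm$ within $D-\beta\le D-3R$ of each center in use. On the connecting interval the same is true of $p_i$, by Assumption 3, and hence of the whole segment. The hard constraint is therefore respected. For every $\alpha$, we have two admissible deviations that follow $p_i$ until $t_0$, make a connection of finite cost, and then follow $y_i^\pm$.

Finally, we average the optimality inequalities over the two signs. This cancels the cross terms:

$$\tfrac12\big(|\ddot y_i^+|^2+|\ddot y_i^-|^2\big)=|(P\ddot p)_i|^2+|\ddot z_i|^2 .$$

Summing with weights $m_i$ and using (1), (4), and (10), we obtain for all large $n$

$$\int_{t_0}^{t_n}\Big(\gamma\|\ddot x\|^2+\frac\alpha{16}S\Big)\le C_0+\frac\gamma2\int_{t_0}^{t_n}\|\ddot x\|^2,$$

with $C_0$ independent of $n$. This proves the integral bound. For any fixed $L$, (2) and (5) on $[t,t+L]$ then give

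$$\limsup_{t\to\infty}\big(\|x(t)\|^2+L^2\|\dot x(t)\|^2\big)\le CD^2 .$$

Since $L$ is arbitrary, $\dot x\to0$. $\blacksquare$

With somewhat larger neighborhoods, the conclusion also holds for boids that anticipate changes of neighbors.

**Corollary 1.** Let $\alpha<\infty$ and $4k>3N$. Theorem 2 remains true if the penalty of every trajectory $y$ in Problem 1 is computed from the $k$ other boids nearest to $y(t)$.

*Proof.* For $\alpha<\infty$, the preceding proof uses only (2), (4), and a version of (1) with a factor below one and with $\rho$ a positive multiple of $D$. Take $(Pp)_i=\bar p$, for which (4) holds with $\gamma=1$.

Put $n=N-k$, and let $kB$ be the sum of the $n$ largest $|x_j|$. Since $\sum_jx_j=0$, the center of any $k$ boids is within $B$ of $\bar p$. In particular, $|s_j|\ge|x_j|-B$. Let $\kappa=k/n-1>2$. Jensen's inequality over those $n$ boids gives

$$S\ge\frac nN(\kappa^2B^2-D^2)_+\ge\frac{n\kappa^2}{N}\Big(B^2-\frac{D^2}4\Big)_+ .$$

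Here $n\kappa^2/N=(k-n)^2/(n(k+n))>1$, because $k>3n$. Choose $\varepsilon\in(0,1)$ with $1+\varepsilon<n\kappa^2/N$, and define $\rho$ by $(1+1/\varepsilon)\rho^2=D^2/2$. For any neighborhood, a point within $\rho$ of $\bar p$ has penalty at most

$$\big((B+\rho)^2-D^2\big)_+\le(1+\varepsilon)\big(B^2-D^2/4\big)_+ .$$

This is the required version of (1). $\blacksquare$

### C. Sharpness of the Rate and the Threshold

We return to Definition 2. The following inequality certifies optimality in both of our examples.

**Lemma 4.** Let $p_i$ be admissible, with a locally absolutely continuous third derivative. Suppose that a bounded measurable function $\mu$ satisfies, almost everywhere,

$$0\le\mu\le\alpha,\qquad p_i^{(4)}=-\mu s_i,\qquad \alpha\Phi(s_i)=\mu(|s_i|^2-D^2).$$

Then every admissible $y=p_i+\xi$ satisfies

$$J_i^\tau(y)-J_i^\tau(p_i)\ge V(\tau)+2\big(\ddot p_i\cdot\dot\xi-p_i^{(3)}\cdot\xi\big)(\tau),\qquad V(\tau)=\int_0^\tau\big(|\ddot\xi|^2+\mu|\xi|^2\big). \tag{11}$$

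*Proof.* We have $\alpha\Phi(s_i+\xi)\ge\mu(|s_i+\xi|^2-D^2)$, also when $\alpha=\infty$. The cost difference is therefore at least $V(\tau)+2\int_0^\tau(\ddot p_i\cdot\ddot\xi+\mu s_i\cdot\xi)$. Integrate by parts twice, using $\xi(0)=\dot\xi(0)=0$. $\blacksquare$

**Property 2.** Let $k=N-1$, $0<\alpha\le\infty$, and $R<\frac{N-1}{N}D\sin(\pi/N)$. Identify the plane with $\mathbb C$, and choose $t_*>0$ with $t_*^4\ge10/\alpha$. Then

$$p_j(t)=\frac{N-1}{N}\,D\,\exp\!\Big(\mathrm i\Big(\frac{2\pi j}{N}+\log(t+t_*)\Big)\Big)$$

is a contact-free optimal flock on $[0,\infty)$, and $\|\dot x(t)\|=\dfrac{(N-1)D}{N(t+t_*)}$.

*Proof.* The boids form a regular polygon whose side exceeds $2R$. We have $s_j=\frac N{N-1}p_j$, so $|s_j|=D$. Since $\mathrm i(\mathrm i-1)(\mathrm i-2)(\mathrm i-3)=-10$, Lemma 4 applies with $\mu=10\frac{N-1}N(t+t_*)^{-4}$.

The Cauchy–Schwarz inequality gives $|\dot\xi(\tau)|\le\tau^{1/2}V^{1/2}$ and $|\xi(\tau)|\le\tau^{3/2}V^{1/2}$. Also, $\ddot p_j=O(\tau^{-2})$ and $p_j^{(3)}=O(\tau^{-3})$. Thus the right side of (11) is at least

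$$V-C_0\tau^{-3/2}V^{1/2}\ge-\tfrac14C_0^2\tau^{-3},$$

which tends to zero. $\blacksquare$

This example satisfies both (F) and (S), so the rate in Theorem 1 cannot be improved in either case. Its velocities never coincide. The conclusion of [1, Theorem 2], which is worded in terms of a finite time, must therefore be read asymptotically for optimal flocks.

Finally, we show that condition (S) cannot be weakened.

**Theorem 3.** Let $3(k+1)<2N$, $0<\alpha<\infty$, and $D>0$. For all sufficiently small $R\ge0$, there is an optimal flock on $[0,\infty)$ under the nearest-neighbor rule that does not reach velocity consensus. Its speeds are bounded and its pairwise distances always exceed $4R$. If $N\le2k+1$, it can be chosen periodic. If $N\le2k-1$, its graph can also be chosen strongly connected at all times.

*Proof.* If $N\ge2k+2$, take two groups of at least $k+1$ boids, each of diameter less than $D$. Let them start far apart and recede from each other at constant velocities. Every boid has zero cost.

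Now let $N\le2k+1$. Put $q=N-k-1$ and $n=2k+2-N\ge1$. Then $N=2q+n$ and $k=q+n-1$, and the hypothesis reads $n<q$. Scaling all lengths multiplies the costs by a constant, so it suffices to build an example for one value of $D$.

Let $e=(1,0)$ and let $\varepsilon>0$ be small. On the unit circle, place a set $\mathcal C_+$ of $q$ stationary boids within $\varepsilon$ of $e$, and a set $\mathcal C_-$ of $q$ stationary boids within $\varepsilon$ of $-e$. Each set consists of distinct points and is symmetric about the horizontal axis. Place $n-1$ further stationary boids at distinct points $a_je$, with $0<|a_j|<\varepsilon$. We arrange that, for some $U=q/k+O(\varepsilon)$,

$$\sum_{p\in\mathcal C_\pm}p+\sum_ja_je=\pm kUe. \tag{12}$$

For $n\ne2$, take $\mathcal C_-=-\mathcal C_+$ and $\sum_ja_j=0$. For $n=2$, spread $\mathcal C_+$ slightly more widely than $\mathcal C_-$, and define $a_1>0$ by $2a_1e=-\sum_{p\in\mathcal C_+\cup\mathcal C_-}p$.

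Put $b=\frac12\min(\varepsilon,|a_1|,\dots,|a_{n-1}|)$ and $D=U-b$. The last boid moves along $y(t)e$, where

$$y(t)=\frac{4\alpha U}{\pi}\sum_{l=1,3,5,\dots}\frac{\sin(l\omega t)}{l\,(l^4\omega^4+\alpha)} .$$

Choose $\omega$ so large that $\omega^4\ge\alpha$ and $|y|\le b$. Since $|\sin l\theta|\le l|\sin\theta|$ and $\sum_{l\ge3}l^{-4}<1/2$, the first term dominates, and $y$ has the sign of $\sin\omega t$. The Fourier series of the square wave then gives

$$y^{(4)}=-\alpha\,(y-U\operatorname{sgn}y)\quad\text{almost everywhere}. \tag{13}$$

Next, we identify the neighborhoods. Call the $n$ boids near the origin *central*. A boid in $\mathcal C_\pm$ has as neighbors the rest of its own set and the central boids. Its distance to their center is $n/k+O(\varepsilon)$, which is less than $D$ because $n<q$.

For $p$ on the unit circle, $|p-ae|^2=1+a^2-2a\,p\cdot e$. Hence a central boid at $ae$, $a\ne0$, has as neighbors the other central boids and $\mathcal C_{\operatorname{sgn}a}$. By (12), a stationary central boid satisfies

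$$|s_j|\le U-(1+1/k)|a_j|+b/k\le D .$$

All stationary boids thus have zero cost and are optimal. If $N\le2k-1$, then $n\ge3$ and the $a_j$ take both signs, so the graph is always strongly connected.

By (12), the moving boid has center $U(\operatorname{sgn}y)e$, except at the isolated zeros of $y$, where the tie may be broken arbitrarily. Its distance to this center is $U-|y|\ge D$. By (13), Lemma 4 applies with $\mu=\alpha$.

The derivatives $\ddot y$ and $y^{(3)}$ are bounded. By (5), applied to $\xi$ on $[\tau-1,\tau]$, the boundary term in (11) has absolute value at most $C_0\big(V(\tau)-V(\tau-1)\big)^{1/2}$. If $V$ is bounded, this tends to zero. Otherwise, the right side of (11) is at least $V-C_0V^{1/2}\to\infty$. In both cases the moving boid is optimal.

Its velocity is periodic and nonconstant, while the other boids are at rest, so consensus fails. All pairwise distances are bounded below by a positive constant, so the example works for all small $R$. $\blacksquare$

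Combining Theorems 1 and 3 gives the exact threshold.

**Corollary 2.** Let $R=0$ and $0<\alpha<\infty$. Under the nearest-neighbor rule, every optimal flock on $[0,\infty)$ reaches velocity consensus if and only if $3(k+1)\ge2N$.

## V. Concluding Remarks

In this paper, we extended the consensus theorem of [1] to switching neighborhoods and nonzero slack, for open-loop equilibria without speed or control limits. For point boids with a finite slack weight, the nearest-neighbor rule guarantees consensus exactly when a boid and its neighbors make up at least two thirds of the flock. Relative velocities then decay at least as fast as $D/t$. Under the hypotheses of Theorem 2, consensus also survives recurrent contacts.

Several questions remain open. We proved existence from arbitrary initial states only for point boids with a finite slack weight on finite horizons. Theorem 2 gives no rate and, under switching, omits the equality case $3(k+1)=2N$. The periodic example in Theorem 3 relies on a boid taking its neighborhood center as given, and we do not know whether the condition $4k>3N$ for anticipating boids is sharp. Finally, our results do not cover actuation limits or receding-horizon replanning.
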